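# Nonparametric Decentralized Detection in Polynomial Time: Three Sensors Need a 1 − Θ(1/b) Fraction of Their Raw Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for decentralized detection try to reach the accuracy of the best network with $b$-bit quantizers. Finding that network is NP-hard. We ask how many bits a polynomial-time learner must give each sensor to come within $\varepsilon$ of its error probability, when raw observations have $r$ bits. For two sensors, $\lceil 2^b/\varepsilon^2\rceil$ bits suffice, whatever $r$ is. For three or more sensors and fixed small $\varepsilon$, the answer is $(1-\Theta(1/b))r$. The upper bound is unconditional and allows arbitrary dependence among the sensors. The lower bound assumes that random noisy 3XOR is hard. When $b$ is a fractional power of $r$, we determine the exponent of the optimal saving under a worst-case assumption. The same rates govern batch and online learning.

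## I. Introduction

In decentralized detection, sensors quantize their observations separately, and a fusion center classifies the signal from the resulting messages. When the joint distribution is unknown, both the quantizers and the fusion rule must be learned from samples.

Nguyen, Wainwright and Jordan [1] introduced a kernel method for this problem in the batch learning (BL) setting, and Wang et al. [2] added sensor selection. Guo, Raj, Love and Brinton [3] developed an online learning (OL) version. Their convergence theorem compares online and batch surrogate risks when the online quantizers are initialized consistently with the batch quantizers. It leaves open whether an efficient learner can compete with the *globally best* network.

The classical obstacle is due to Tsitsiklis and Athans [4], who showed that optimal design is NP-hard for two sensors with one-bit messages. Their result concerns exact optimization at a fixed resolution. It does not prevent a designer from matching the optimum by spending a few more bits. We determine how many are needed.

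Distributed source coding and functional compression [5], [6] characterize rates without charging for the computation that finds the encoders. Recent hardness results for communication complexity [7], [8] concern exact or additive estimation for deterministic two-party protocols. The closest work in spirit is that of Daniely, Linial and Shalev-Shwartz [9]. They showed, under a random 3SAT assumption, that efficiently learning halfspaces over 3-sparse vectors requires extra *samples*, while matrix prediction [10] handles the 2-sparse case. Here samples are plentiful and the scarce resource is *communication*.

**Summary of contributions.** Let $\rho_M(b,\varepsilon)$ be the smallest asymptotic fraction of its raw bits that each of $M$ sensors must send, if a polynomial-time algorithm is to match the best $b$-bit network within $\varepsilon$.

- We give an algorithm that compresses all sensors simultaneously, on every distribution (Theorem 1). We prove that the order of its saving in $b$ is optimal if random noisy 3XOR is hard (Theorem 3). For $M\ge3$, $b\ge1$ and $\varepsilon\le1/16$,
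$$1-\frac{C\varepsilon^{1/6}}{b}\ \le\ \rho_M(b,\varepsilon)\ \le\ 1-\frac{\varepsilon^2}{20M^3b}.\tag{1}$$
Thus even matching a *one-bit* network requires almost all the raw bits as $\varepsilon\to0$. In contrast, $\rho_2(b,\varepsilon)=0$ (Theorem 2).

- We prove worst-case lower bounds when $b$ grows with $r$ (Theorem 4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm can guarantee error 49% using 99% of the bits, even if 1% of the bits suffice for error near zero.

- We show that efficient OL and BL require the same rates (Proposition 1). The lower bounds therefore apply to every efficient online method, kernel-based or otherwise.

Section II gives the system model and Section III formulates the learning problems. Section IV develops the algorithms. Section V relates OL to BL and proves the lower bounds. Section VI concludes.

## II. System Model and Preliminaries

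### A. Sensor Network Model

The number $M$ of sensors is fixed. Sensor $m$ observes $X_m\in\{0,1\}^r$, and the class is $Y\in\{-1,1\}$. Smaller alphabets are padded. Write $X=(X_1,\dots,X_M)\in\mathcal X$, and let $P$ be the joint law of $(X,Y)$.

A *$B$-bit design* $D$ consists of quantizers $q_m:\{0,1\}^r\to\{0,1\}^B$ and an arbitrary fusion rule $f$. Its decision, risk and correlation are
$$D(x)=f(q_1(x_1),\dots,q_M(x_M)),\qquad R_P(D)=\Pr[D(X)\ne Y],$$
$$\operatorname{corr}(D)=\mathbb E[YD(X)]=1-2R_P(D).$$
Let $R_b^*(P)$ be the least risk of a $b$-bit design. Randomized rules, even with shared randomness, are mixtures of designs and cannot lower it.

### B. Conventions

We write $[k]=\{1,\dots,k\}$, $x_S=(x_m)_{m\in S}$ and $x_{-m}=(x_j)_{j\ne m}$. Logarithms have base two, while entropies are in nats. Throughout, $0<\varepsilon\le1/2$ is a constant. Sampling and semidefinite optimization are carried out to negligible error, which the slack in our bounds absorbs.

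Given a table of $P$ and the quantizers, the maximum a posteriori (MAP) fusion rule and its risk are computable in polynomial time. We may therefore repeat an algorithm and keep its best output. By Markov's inequality, an expected excess risk of at most $0.9\varepsilon$ then becomes an excess risk of at most $\varepsilon$, with exponentially small failure probability.

## III. Estimation Model

### A. Batch Learning Formulation

In BL, the algorithm receives a rational probability table $P$, such as the empirical distribution of a training set.

**Definition 1.** A *$(b,\varepsilon)$-designer of rate $B(r)$* is a randomized algorithm that runs in time polynomial in the length of the table. For every $P$, it must return with probability at least $0.9$ a $B(r)$-bit design satisfying
$$R_P(D)\le R_b^*(P)+\varepsilon.$$
We allow $b$ to depend on $r$. For constant $b$, let $\rho_M(b,\varepsilon)$ be the infimum of $\limsup_r B(r)/r$ over all such designers.

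Without the restriction on running time, rate $b$ would suffice.

### B. Online Learning Formulation

In OL, an arbitrary sequence of $N$ labeled samples $(x_n,y_n)\in\mathcal X\times\{-1,1\}$ is fixed in advance. At time $n$, the learner installs a $B$-bit design $D_n$ using only earlier samples. The network classifies $x_n$, and the sample then becomes available for training.

With $P_N$ denoting the empirical distribution, the learner's excess risk is
$$\frac1N\sum_{n=1}^N\Pr[D_n(x_n)\ne y_n]-R_b^*(P_N).\tag{2}$$
The learner is *efficient* if it runs in time polynomial in $|\mathcal X|$ and $N$.

## IV. Learning Methodology

Strongly dependent observations can be recovered from short hashes, as in Slepian–Wolf coding [5]. A weakly dependent sensor has another option: it can cheaply describe a sample of what the other sensors might be observing. Which case applies may vary with $x$, and no sensor knows the answer. We combine the two options by refining partitions of the alphabets and hashing within their cells.

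The ingredients are a decomposition related to blockwise density [11], rejection sampling as in [12], and an entropy potential as in correlation rounding [13].

**Algorithm 1** (input: $P,b,\varepsilon$).

1. Set $\tau=\varepsilon/3$ and $k=\lceil M^2b/\tau^2\rceil$. If $r<4Mk$, return identity quantizers with MAP fusion. Otherwise set
$$\Delta=2^{\lfloor r/(2Mk)\rfloor-2},\qquad \Lambda=1+(2\Delta)^M,\qquad K=\frac{3^M2^r}{\Delta\tau^2}.$$
2. Replace $P$ by $(1-\tau)P+\tau\,\mathrm{Unif}(\mathcal X\times\{-1,1\})$. Give each sensor the partition with one cell.
3. For $t=0,\dots,k-1$, form a design $D_t$ from the current partitions (Section IV-A), and then refine every partition (Section IV-B).
4. Return the $D_t$ of least risk.

In Sections IV-A and IV-B, $P$ is the distribution after step 2. All its atoms are positive, and $P(X_m=x_m)\ge\tau2^{-r}$.

### A. Obtaining a Design from the Partitions

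Let $U_m$ be the cell containing $X_m$, and let $U=(U_1,\dots,U_M)$. Give each cell $c$ of sensor $m$ its own $\lceil KP(U_m=c)\rceil$ bins. Assign every point independently to a uniform bin of its cell. Each sensor sends its bin, which also identifies its cell. The fusion center uses the MAP rule.

For an observation $x$ with cells $u$, and for $S\subseteq[M]$, define
$$\Phi_S(u,x_S)=\Delta^{-|S|}\frac{P(x_S\mid u)}{\prod_{m\in S}P(x_m\mid u_m)},\qquad \Phi_\varnothing=1.$$
Let $S(x)$ maximize this quantity, with ties broken by a fixed order on subsets.

**Lemma 1.** *There is a decoder that, for every $x$, recovers $S(x)$ and $x_{S(x)}$ from the messages with probability at least $1-\tau$ over the binning.*

*Proof.* Call a pair $(S,x'_S)$ with coordinates in the received cells *admissible* if $\Phi_S(u,x'_S)\ge\Phi_T(u,x'_T)$ for all $T\subseteq S$. Among admissible pairs that match the received bins, the decoder selects one of largest $\Phi$, using the same order for ties. The pair $(S(x),x_{S(x)})$ is admissible. Hence the decoder succeeds unless an admissible pair with $x'_S\ne x_S$ matches the bins.

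Consider such a pair, and let $T\subsetneq S$ be the set of coordinates where it agrees with $x$. Admissibility gives
$$P(x'_{S\setminus T}\mid u,x_T)\ \ge\prod_{m\in S\setminus T}\Delta P(x'_m\mid u_m)\ \ge\prod_{m\in S\setminus T}\frac{\Delta\tau2^{-r}}{P(u_m)}.$$
The probability that it matches the bins is therefore at most
$$\prod_{m\in S\setminus T}\frac1{KP(u_m)}\ \le\ P(x'_{S\setminus T}\mid u,x_T)\left(\frac{\tau}{3^M}\right)^{|S\setminus T|}.$$
Sum over $x'_{S\setminus T}$ and over the at most $3^M$ pairs $(T,S)$. ∎

For the analysis only, fix an optimal $b$-bit design, with fusion rule $f^*$ and messages $Q_m=q_m^*(X_m)$. Let $\widetilde Q_m$ be drawn from $P(Q_m\mid U_m)$ using fresh randomness. Define
$$\Omega_m=\begin{cases}(S(X),X_{-m},Y),&m\notin S(X),\\ \bot,&m\in S(X).\end{cases}$$
Let $\Gamma_m$ be the total variation distance between $(U_m,\Omega_m,Q_m)$ and $(U_m,\Omega_m,\widetilde Q_m)$.

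**Lemma 2.** *The expected risk of the binned design is at most $R_b^*(P)+\tau+\sum_m\Gamma_m$.*

*Proof.* Suppose first that the fusion center knows $U$, $S(X)$ and $X_{S(X)}$. It can apply $f^*$ to the values $Q_m$ for $m\in S(X)$ and $\widetilde Q_m$ for $m\notin S(X)$.

Pass from the optimal design to this rule one sensor at a time. Step $m$ changes nothing when $\Omega_m=\bot$. Otherwise, $\Omega_m$ determines $Y$ and the conditional law of all other arguments of $f^*$. The conditional error probability is then a fixed $[0,1]$-valued function of $\Omega_m$ and the $m$th argument. So step $m$ changes the risk by at most $\Gamma_m$.

Using the decoder of Lemma 1 adds at most $\tau$. The MAP rule can only do better. ∎

### B. Obtaining the Refined Partitions

If $\Gamma_m$ is large, then $\Omega_m$ carries information about $Q_m$ that the current cell lacks. The next lemma shows that sensor $m$ can describe a sample of $\Omega_m$ cheaply. For a cell $c$ of that sensor, put
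$$p_c(\omega)=\max_{x_m\in c}P(\Omega_m=\omega\mid x_m),\qquad \Lambda_c=\sum_\omega p_c(\omega).$$

**Lemma 3.** *Every cell satisfies $\Lambda_c\le\Lambda$.*

*Proof.* If $S(x)=S$, then $\Phi_{[M]}\le\Phi_S$, so
$$P(x)\le\Delta^M P(u,x_S)\prod_{j\notin S}P(x_j\mid u_j).$$
Suppose $m\notin S$. Dividing by $P(x_m)=P(u_m)P(x_m\mid u_m)$ gives
$$P(x_{-m}\mid x_m)\le\Delta^M\Big[P(u_{-m},x_S\mid u_m)\prod_{j\notin S\cup\{m\}}P(x_j\mid u_j)\Big].$$
The bracket is a probability distribution on $x_{-m}$ that depends on $x_m$ only through its cell. Each of the $2^{M-1}$ sets $S\not\ni m$, with each of the two labels, thus contributes at most $\Delta^M$ to $\Lambda_c$. The symbol $\bot$ contributes at most one. ∎

To refine $c$, draw $\Lambda$ independent pairs $(\omega_i,\zeta_i)$. Here $\omega_i$ has law $p_c/\Lambda_c$, and $\zeta_i$ is independently uniform on $[0,1]$. Mark each $x_m\in c$ with the first index $i$ for which
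$$\zeta_i\,p_c(\omega_i)\le P(\Omega_m=\omega_i\mid x_m),$$
or with $0$ if there is none. Split $c$ according to these marks. This gives at most $\Lambda+1$ cells and uses no knowledge of the optimal design. Let $U'_m$ be the new cell of $X_m$.

**Lemma 4.** *In expectation over the refinement,*
$$\mathbb E\,H(Q_m\mid U'_m)\le H(Q_m\mid U_m)-\Gamma_m^2.$$

*Proof.* For every $x_m\in c$, a trial is accepted with probability $1/\Lambda_c$, and an accepted $\omega_i$ has law $P(\Omega_m\mid x_m)$. By Lemma 3, some trial is accepted with probability $1-(1-1/\Lambda_c)^\Lambda\ge1/2$. This probability depends only on $c$.

Let $\Omega'$ be the first accepted sample, or an erasure symbol if there is none. It is a function of $U'_m$ and the collection $\xi$ of random draws, which is independent of $X$. Consequently,
$$H(Q_m\mid U'_m,\xi)\le H(Q_m\mid U_m,\Omega')\le H(Q_m\mid U_m)-\tfrac12I(Q_m;\Omega_m\mid U_m).$$
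The left side is the expectation in the lemma. Pinsker's inequality gives $I(Q_m;\Omega_m\mid U_m)\ge2\Gamma_m^2$. ∎

### C. Obtaining the Rate

**Theorem 1.** *For every $M$ and $b\ge1$, there is a $(b,\varepsilon)$-designer of rate at most*
$$\Big(1-\frac{\varepsilon^2}{20M^3b}\Big)r+2M+2\log\frac1\varepsilon+9.$$

*Proof.* Since $k\le10M^2b/\varepsilon^2$, it suffices to achieve rate
$$r-\frac r{2Mk}+2M+2\log\frac1\varepsilon+9.\tag{3}$$
If $r<4Mk$, this exceeds $r$, and identity quantizers suffice.

Otherwise, let $\Gamma_{m,t}$ be the value of $\Gamma_m$ in round $t$. Since $H(Q_m)\le b$, Lemma 4 gives $\sum_{t<k}\mathbb E\,\Gamma_{m,t}^2\le b$. By Cauchy–Schwarz,
$$\frac1k\sum_{t<k}\sum_m\mathbb E\,\Gamma_{m,t}\le M\sqrt{b/k}\le\tau.$$
By Lemma 2, the best $D_t$ has expected excess risk at most $2\tau$ under the modified distribution. Step 2 replaces every risk $R$ by $(1-\tau)R+\tau/2$. The expected excess under the original distribution is thus at most $2\tau/(1-\tau)\le0.8\varepsilon$. Repetition gives a designer.

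Each partition has at most $(\Lambda+1)^k\le(4\Delta)^{Mk}\le2^{r/2}$ cells. A sensor therefore has at most $K+2^{r/2}\le2K$ bins. As $\log\Delta\ge r/(2Mk)-3$, the rate $\lceil\log 2K\rceil$ is bounded by (3). There are $k\le r$ rounds, each taking polynomial time. ∎

### D. Obtaining a Bounded Rate for Two Sensors

For two sensors, known tools give much more. We combine a max-norm relaxation, as in [10], with random hyperplanes [14]. Short messages for estimating inner products go back to [15].

**Theorem 2.** *For $M=2$, there is a $(b,\varepsilon)$-designer of rate $\lceil2^b/\varepsilon^2\rceil$.*

*Proof.* Put $B=\lceil2^b/\varepsilon^2\rceil$. If $B\ge r$, send the raw data. Otherwise, solve the semidefinite program that maximizes $\mathbb E[YT(X_1,X_2)]$ subject to
$$T(x,x')=2^{b/2}\langle v_x,w_{x'}\rangle\in[-1,1],\qquad \|v_x\|=\|w_{x'}\|=1.$$
Every $b$-bit design is feasible. Take $v_x$ to be the basis vector indexed by $q_1(x)$, and take $w_{x'}=2^{-b/2}(f(\ell,q_2(x')))_\ell$.

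Draw $B$ independent standard Gaussian vectors. Each sensor sends the signs of their inner products with its own vector. Let $A$ be the average product of corresponding signs. It has mean $(2/\pi)\arcsin\langle v_x,w_{x'}\rangle$ and variance at most $1/B$.

Clip $2^{b/2}\sin(\pi A/2)$ to $[-1,1]$ and call the result $\widehat T$. Then
$$\mathbb E|\widehat T-T|\le(\pi/2)\sqrt{2^b/B}\le\pi\varepsilon/2.$$
A random decision with mean $\widehat T$ has expected risk at most $R_b^*(P)+\pi\varepsilon/4$. MAP fusion and repetition finish the proof. ∎

## V. Theoretical Analysis

We first state the hardness assumption and relate OL to BL. We then construct distributions on which short messages fail, and derive the lower bounds.

### A. Definitions and Assumptions

**Definition 2.** A *parity source of size $h$* is a distribution of $(V_1,V_2,V_3,Z)$ on $[h]^3\times\{-1,1\}$ in which each $V_m$ is uniform. Its bias and dependence are
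$$\operatorname{bias}=\max_{z_m:[h]\to[-1,1]}\mathbb E\big[Zz_1(V_1)z_2(V_2)z_3(V_3)\big],$$
$$\operatorname{dep}=\max_{m\ne m'}\ \max_{p,p':[h]\to[0,1]}\operatorname{Cov}\big(p(V_m),p'(V_{m'})\big).$$
By multilinearity, these maxima are attained by sign functions and indicator functions, respectively.

Consider a list of $h$ signed triples, each containing one variable from each of three disjoint groups. It defines a parity source as follows. Draw a uniform triple and let $Z$ be its sign. Independently for each $m$, let $V_m$ be the index of a uniform triple with the same $m$th variable. Each $V_m$ is uniform on $[h]$. Averaging over indices that share a variable shows that bias and dependence may be computed using functions of the variables.

**Assumption 1 (random noisy 3XOR).** For some $\gamma\in(0,1/2)$, the following holds. Draw $h=\lceil\nu^{1+\gamma}\rceil$ independent uniform triples from $[\nu]^3$. In the *null* case, give them independent uniform signs. In the *planted* case, draw hidden uniform signs for the $3\nu$ variables, and give each triple the product of its three signs, flipped independently with probability $1/10$. No randomized polynomial-time algorithm distinguishes the cases with advantage $1/2$ for all large $\nu$.

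This is the tripartite form of the standard sparse noisy parity assumption [16], [17]. The recent counterexamples [18], [19] use specially structured expanders and do not concern random triples.

With probability $1-o(1)$, the resulting source satisfies
$$\text{planted: }\operatorname{bias}\ge\tfrac34,\qquad \text{null: }\operatorname{bias},\operatorname{dep}\le3\sqrt{\nu/h}\le h^{-\gamma/4}.\tag{4}$$
The planted bound is the law of large numbers. In the null case, Hoeffding's inequality shows that the bias bound fails with probability at most $8^\nu e^{-9\nu/2}$. Except with probability $6\cdot4^\nu e^{-2\nu}$, every rectangle in every pair of groups has empirical frequency within $\sqrt{\nu/h}$ of its probability. This gives the dependence bound.

### B. Connecting OL and BL

The first part of the next proposition adapts the approximate projection method of Kakade, Kalai and Ligett [20] to additive error.

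**Proposition 1.** *A $(b,\varepsilon)$-designer of rate $B$ yields an efficient online learner of rate $B$ whose excess risk (2) is at most $\varepsilon+O(\sqrt{|\mathcal X|/N})$. Conversely, an efficient learner of rate $B$ with excess risk at most $\varepsilon+\mathrm{poly}(|\mathcal X|)N^{-c}$, where $c>0$, yields a $(b,\varepsilon')$-designer of rate $B$ for every $\varepsilon'>\varepsilon$.*

*Proof.* Regard designs as vectors in $\{-1,1\}^{\mathcal X}$. For a nonzero $w\in\mathbb R^{\mathcal X}$, run the designer on the distribution that gives $(x,\operatorname{sgn}w(x))$ mass $|w(x)|/\|w\|_1$. If its output is $D$, put $G(w)=D+2\varepsilon\operatorname{sgn}(w)$. Then $G(w)\in[-2,2]^{\mathcal X}$, and
$$\langle w,G(w)\rangle\ge\langle w,F\rangle\quad\text{for every $b$-bit design }F.\tag{5}$$
By repetition, all calls below satisfy (5) except with total probability $1/N$.

The learner maintains a convex combination $T_n$ of such vectors and draws $D_n$ from the corresponding mixture of designs. Its mean decision differs from $T_n$ by at most $2\varepsilon$ in each coordinate. It starts with $T_1=0$, the equal mixture of the two constant designs.

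Choose a power of two $\eta$ with $|\mathcal X|/(4N)\le\eta^2\le|\mathcal X|/N$, and set $\lambda=\eta^2/(16|\mathcal X|)$. After sample $n$, put $A=T_n+\eta y_n\mathbf 1_{x_n}$ and $T=T_n$. While $A\neq T$ and
$$\langle A-T,\,G(A-T)-T\rangle>\eta^2,$$
replace $T$ by $T+\lambda(G(A-T)-T)$, using the same output of $G$. Each step lowers $\|A-T\|^2$ by at least $2\lambda\eta^2-16|\mathcal X|\lambda^2=\lambda\eta^2$. Its initial value is $\eta^2$, so there are at most $64N$ steps. Call the result $T_{n+1}$.

By (5) and the stopping rule, $\langle A-T_{n+1},F-T_{n+1}\rangle\le\eta^2$. Hence
$$\|T_{n+1}-F\|^2\le\|A-F\|^2+2\eta^2=\|T_n-F\|^2-2\eta y_n(F-T_n)(x_n)+3\eta^2.$$
Summing gives $\sum_ny_n(F-T_n)(x_n)=O(\sqrt{|\mathcal X|N})$, which proves the first claim.

For the converse, feed the learner polynomially many independent samples from $P$. Since $\mathbb E R_b^*(P_N)\le R_b^*(P)$, the best design it installs has expected risk at most $R_b^*(P)+(\varepsilon+\varepsilon')/2$. Repeat and keep the best design. ∎

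### C. Analysis of Quantization Rules on a Hard Distribution

We hide each $V_m$ among $J$ candidates, all determined by one observation $W_m$. If the source has large bias, one suitable bit about each candidate is enough. If its bias is small, the fusion center needs substantial information about the relevant candidates. The sensors do not know which candidates are relevant. We show that conveying such information about many candidates requires sending almost all of $W_m$.

Fix integers $d\ge2$ and $a\ge1$, and an odd integer $g\ge1$. Put $J=ag$. Let $\beta\in(0,1)$ and $s>0$ satisfy
$$\beta s\ge24,\qquad d\log h\le\beta Js/8.\tag{6}$$
Set $\mu=2^{-s/4}$. Draw $\varphi_1,\dots,\varphi_J:[h^d]\to[h]$ independently and uniformly among maps whose fibers all have size $h^{d-1}$. They form a sampler, in the sense studied in [21].

**Lemma 5.** *With probability at least $1-2^{-Jh}$, the following holds for all sets $H_1,\dots,H_J\subseteq[h]$ of size at most $\mu h$. Fewer than $Jh$ points $w$ satisfy $\varphi_j(w)\in H_j$ for at least $\beta J$ indices $j$.*

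*Proof.* One random map sends $\ell$ specified distinct points into $H_j$ with probability at most $\mu^\ell$. Take a union bound over the sets, over $Jh$ points, and over a set of indices for each point. The failure probability is at most
$$2^{Jh}\big(h^d2^J\mu^{\beta J}\big)^{Jh}.$$
By (6), the expression in parentheses is at most $2^{-2J}\le1/4$. ∎

Fix maps with this property, and divide $[J]$ into $a$ blocks of size $g$. We define a distribution for three sensors, with sensor indices taken modulo three. Any further sensors observe a constant.

1. Draw $(V_1,V_2,V_3,Z)$ from the parity source.
2. Draw independent uniform indices $I_m\in[J]$ and masks $\sigma_m\in\{-1,1\}^J$. When $g=1$, fix all masks to $+1$ instead.
3. Draw the $W_m$ independently and uniformly from $\varphi_{I_m}^{-1}(V_m)$.
4. Set
$$X_m=(W_m,\ \sigma_m,\ \text{block containing }I_{m+1}),\qquad Y=Z\prod_{m=1}^3\sigma_m(I_m).$$

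The alphabet has size $h^da$ if $g=1$, and $h^da2^J$ otherwise. The table is computable from the source in time polynomial in this size. Call a quantizer *short* if it takes at most
$$L=\beta h^{d-1}/J$$
values.

**Proposition 2.** *This distribution has the following properties.*

1. *Some $(2a-1)$-bit design has correlation $\alpha_g^3\cdot\operatorname{bias}$, where $\alpha_1=1$ and $\alpha_g\ge(2g)^{-1/2}$.*
2. *If $\operatorname{bias}\le2^{-s}$, every design in which two of the first three quantizers are short has correlation at most $4\beta+3\cdot2^{-s/2}$.*
3. *If also $\operatorname{dep}\le2^{-s}$, every design in which all three are short has correlation at most $12\beta^2+6\cdot2^{-s/2}$.*

*Proof of (1).* Let sign functions $z_m$ attain the bias. For each block, sensor $m$ sends the majority of the signs $\sigma_m(j)z_m(\varphi_j(W_m))$ in that block. This is the classical majority random access code [22]. It also sends the block containing $I_{m+1}$. The total is $a+\lceil\log a\rceil\le2a-1$ bits.

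The fusion center multiplies the three majorities for the blocks containing $I_1,I_2,I_3$. If $g=1$, this product is $\prod_mz_m(V_m)$.

If $g>1$, condition on everything except the masks. The signs entering the majorities are then independent and uniform. The mean of $\sigma_m(I_m)$ times the relevant majority is $\alpha_gz_m(V_m)$, where $\alpha_g=\mathbb E|\xi_1+\dots+\xi_g|/g$ for independent uniform signs $\xi_j$. Khintchine's inequality gives $\alpha_g\ge(2g)^{-1/2}$. Multiply over the three sensors.

*Proof of (2) and (3).* Fixing the last two components of $X_m$ makes quantizer $m$ a partition of $[h^d]$. For a cell $A$ and an index $j$, define
$$f_{A,j}(v)=\frac{h\,|A\cap\varphi_j^{-1}(v)|}{|A|},\qquad H_{A,j}=\{v:f_{A,j}(v)>1/\mu\}.$$
The average of $f_{A,j}$ is one, so $|H_{A,j}|\le\mu h$. Call sensor $m$ *exposed* if $V_m\in H_{A,I_m}$, where $A$ is the cell of $W_m$.

*Step 1: a sensor with a short quantizer is rarely exposed.* Condition on all masks and on $I_{m+1},I_{m+2}$. The partition of sensor $m$ is then fixed, and $(W_m,I_m)$ is uniform on $[h^d]\times[J]$. By Lemma 5, each cell has fewer than $Jh$ points that are exposed for at least $\beta J$ indices. The conditional probability of exposure is therefore at most
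$$\beta+LJh/h^d=2\beta.\tag{7}$$

*Step 2: two unexposed sensors leave little correlation.* The event that at most one sensor is exposed is the disjoint union of three events:

- sensors 1 and 2 are unexposed;
- only sensor 1 is exposed;
- only sensor 2 is exposed.

Each requires two specified sensors to be unexposed and may impose a condition on the third. Let $\mathcal E$ be one of them, with the specified sensors renamed 1 and 2.

Condition on all masks and indices, which are independent of the source. Given also $(V_1,V_2,V_3,Z)$, the $W_m$ are independent, and
$$\Pr[W_m\in A\mid V_m=v]=\frac{|A|}{h^d}f_{A,I_m}(v).$$
Write $\bar f=f\cdot\mathbf 1[f\le1/\mu]$. The conditional mean of $YD(X)\mathbf 1_{\mathcal E}$ equals
$$\sum_{A_1,A_2}\frac{|A_1||A_2|}{h^{2d}}\ \mathbb E\big[Z\,\bar f_{A_1,I_1}(V_1)\,\bar f_{A_2,I_2}(V_2)\,\psi_{A_1,A_2}(V_3)\big].$$
Here $\psi_{A_1,A_2}(V_3)\in[-1,1]$ averages, over $W_3$, the product of the mask sign, the decision and the indicator of the condition on sensor 3. Each expectation is at most $\mu^{-2}\operatorname{bias}\le2^{-s/2}$, and the weights sum to one. Thus
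$$\operatorname{corr}(D)\le\Pr[\text{at least two sensors are exposed}]+3\cdot2^{-s/2}.\tag{8}$$

If two quantizers are short, the event in (8) requires one of those two sensors to be exposed. Part (2) follows from (7).

*Step 3: exposures are nearly independent.* Suppose all three quantizers are short, and condition as in Step 1. The partitions of sensors $m$ and $m+1$ are both fixed. Given the source, their exposures are independent, with probabilities of the form $p(V_m)$ and $p'(V_{m+1})$. By (7), $\mathbb Ep\le2\beta$. Both are thus exposed with conditional probability at most $2\beta\,\mathbb Ep'+\operatorname{dep}$.

Removing the conditioning and applying (7) to sensor $m+1$ gives $4\beta^2+2^{-s}$. Every pair of sensors has the form $\{m,m+1\}$. Summing over the three pairs in (8) proves part (3). ∎

### D. Rate Lower Bounds

We also use the source directly, with $X_m=V_m$ and $Y=Z$. Summing over the messages of sensors 1 and 2 shows that every $B$-bit design then satisfies
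$$\operatorname{corr}(D)\le2^{2B}\operatorname{bias}.\tag{9}$$
Some one-bit design has correlation equal to the bias.

**Theorem 3.** *Under Assumption 1, there is a constant $C$, depending only on $\gamma$, such that for all $M\ge3$, $b\ge1$ and $\varepsilon\le1/16$,*
$$\rho_M(b,\varepsilon)\ge\max\Big\{\frac\gamma8,\ 1-\frac{C\varepsilon^{1/6}}b\Big\}.$$

*Proof.* Suppose a designer has $\limsup B(r)/r<\gamma/8$, and run it on the source itself. By (4), it reaches correlation $5/8$ with probability at least $0.9-o(1)$ in the planted case. By (9), every design of its rate has correlation $o(1)$ in the null case, with probability $1-o(1)$. This contradicts Assumption 1.

For the second bound, take
$$a=\lceil b/2\rceil,\qquad \beta=\sqrt{\varepsilon/12},\qquad s=(\gamma/4)\log h.$$
Let $g$ be the largest odd integer with $(2g)^{-3/2}\ge16\varepsilon/3$. It exists because $\varepsilon\le1/16$, and $g=\Theta(\varepsilon^{-2/3})$. Set $d=\lfloor\beta J\gamma/32\rfloor$. For an absolute constant $c>0$,
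$$\beta J\gamma/32\ge c\gamma b\,\varepsilon^{-1/6}.$$
Put $C=2/(c\gamma)$. If $d<2$, the claimed bound is negative and there is nothing to prove. Otherwise $1/d\le C\varepsilon^{1/6}/b$, and (6) holds for large $h$.

The construction has polynomial size, with
$$r=d\log h+O(1),\qquad \log L=(d-1)\log h-O(1).$$
A designer with $\limsup B(r)/r<1-1/d$ therefore uses only short quantizers for large $h$.

In the planted case, Proposition 2(1) and (4) give a $b$-bit design of correlation at least $4\varepsilon$. The designer thus reaches correlation $2\varepsilon$ with probability at least $0.9-o(1)$. In the null case, with probability $1-o(1)$, Proposition 2(3) bounds the correlation of every design of its rate by $\varepsilon+o(1)$. Computing the correlation of the output distinguishes the cases, a contradiction. ∎

Theorems 1 and 3 prove (1).

**Remark 1 (only one sensor can be compressed substantially).** Use $g=1$, $\beta=1/16$ and Proposition 2(2) in the preceding proof. For a suitable constant $C'$, no two specified sensors can both be limited to $(1-C'/b)r$ bits, even if all others send raw data. Conversely, any one sensor can be limited to $\lceil2^b/\varepsilon^2\rceil$ bits. Let the others send raw data, and treat them as a single sensor in the proof of Theorem 2, which uses the benchmark's bit limit only for the first sensor.

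**Remark 2 (sensor selection).** Suppose that the benchmark and the learner may each enable $M'$ of the $M$ sensors. Trying every subset gives Theorems 1 and 2 with $M'$ in place of $M$. The hard distributions apply whenever $M'\ge3$. The transition thus occurs on enabling a third sensor.

For worst-case bounds, we need parity sources obtained from satisfiability. The next lemma is the standard Hadamard code construction of [23], applied to [24].

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. For every constant $\kappa$, a randomized reduction maps a formula of size $\nu$ and an integer $1\le t\le(\log\nu)^\kappa$ to a parity source of size $h\ge\nu$, in time $\nu^{O(t)}$. With high probability, the bias is $1-o(1)$ if the formula is satisfiable and at most $2^{-c_0t}$ otherwise.*

*Proof.* By [24], satisfiability has a randomized polynomial-time reduction to systems of three-variable equations over $\mathbb F_2$, in which either a $1-(\log\nu)^{-\kappa-1}$ fraction or at most a $2/3$ fraction can be satisfied.

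Draw a $t$-tuple $E$ of equations and a uniform position in each. Let $v$ list the variables at those positions. Treating the equations separately, parametrize their solutions by $\alpha\in\mathbb F_2^{2t}$. The values at the chosen positions form an affine map $\pi(\alpha)=G\alpha+e$.

Draw uniform $p\in\mathbb F_2^t$ and $q\in\mathbb F_2^{2t}$. Form the triple
$$(v,p),\qquad (E,q),\qquad (E,q+G^{\mathsf T}p)$$
with sign $(-1)^{p\cdot e}$. List all outcomes, duplicating the list if needed to ensure $h\ge\nu$, and convert it to a parity source.

An assignment $x$ defines $z_1(v,p)=(-1)^{p\cdot x_v}$ and $z_2(E,q)=z_3(E,q)=(-1)^{q\cdot\alpha}$, where $\alpha$ records its values at the first two positions of each equation. Their product equals the sign whenever $x$ satisfies all of $E$. A union bound gives the satisfiable case.

For arbitrary sign functions, Fourier expansion in $p$ and $q$, followed by Cauchy–Schwarz and Parseval, bounds the correlation by
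$$\mathbb E\sum_\alpha\hat z_{1,v}(\pi(\alpha))\hat z_{2,E}(\alpha)\hat z_{3,E}(\alpha)\le\Big(\mathbb E\sum_\alpha\hat z_{1,v}(\pi(\alpha))^2\hat z_{2,E}(\alpha)^2\Big)^{1/2}.$$
The expression under the root is the success probability of a strategy in the $t$-fold repeated equation-versus-variable game, where the players sample answers according to squared Fourier coefficients. In the unsatisfiable case, one round has value at most $8/9$. Raz's theorem [25] says that a game with bounded answer alphabets and value bounded away from one has repeated value $2^{-\Omega(t)}$. This proves the claim. ∎

**Theorem 4.** *Let $M\ge3$, $0<\delta<1/2$ and $0<\theta<1$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(1,\frac12-\delta)$-designer of bounded rate, and no $(\delta r,\frac12-\delta)$-designer of rate $(1-\delta)r$.*
2. *Unless NP has randomized quasi-polynomial-time algorithms, there is no $(r^\theta,\frac12-\delta)$-designer of rate $r-r^{1-\theta+\delta}$.*

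*These statements hold even for designers required to succeed only when $R_b^*(P)=o(1)$.*

*Proof.* The bounded-rate claim follows from (9) and Lemma 6 with a large constant $t$.

For the other claims, use Lemma 6 and Section V-C with $g=1$, $\beta=\delta/8$ and $s=c_0t$. We will take $t$ large enough that $\beta s\ge32/\delta$ and $3\cdot2^{-s/2}\le\delta/2$. Here $a=J$, so
$$r=\lceil d\log h+\log J\rceil,\qquad r-\log L\le\log h+2\log J+O(1).\tag{10}$$

It suffices to satisfy (6), to have $2J-1\le b$, and to make the designer's quantizers short. For a satisfiable formula, Proposition 2(1) then gives $R_b^*(P)=o(1)$, so the designer reaches correlation $2\delta-o(1)$. For an unsatisfiable formula, Proposition 2(2) bounds its correlation by $\delta$.

For part (1), keep $t$ constant and set
$$d=\lceil2/\delta\rceil,\qquad J=\lceil8d\log h/(\beta s)\rceil.$$
Then (6) holds. For large $h$, we have $2J-1\le\delta r$, and (10) gives $r-\log L\le\delta r$. The construction has polynomial size.

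For part (2), choose $\kappa$ so that
$$(1-\theta)(1+1/\kappa)<\min\{1,\ 1-\theta+\delta\}.$$
Take $t=\lfloor(\log\nu)^\kappa\rfloor$, and set
$$r_0=(\beta s/32)^{1/(1-\theta)},\qquad d=\lfloor r_0/\log h\rfloor,\qquad J=\lceil r_0^\theta/4\rceil.$$
Since $\beta Js/8\ge r_0$, condition (6) holds. Moreover,
$$\log h=O(t^{1+1/\kappa})=O\big(r_0^{(1-\theta)(1+1/\kappa)}\big).$$
Thus $d\to\infty$ and $r=(1+o(1))r_0$. For large $\nu$, it follows that $2J-1\le r^\theta$ and, by (10), $r-\log L\le r^{1-\theta+\delta}$. The table has size $2^{O(r)}$, which is quasi-polynomial in $\nu$. ∎

For $b=r^\theta$, Theorem 1 saves $\Omega(r^{1-\theta})$ bits per sensor. Theorem 4 shows that this exponent is optimal without any average-case assumption.

## VI. Conclusion and Future Work

We determined the order of the compression that polynomial-time learning can achieve while matching the best $b$-bit decentralized detector. Two sensors need a number of bits independent of their observation alphabets. With three or more, a $\Theta(1/b)$ fraction of the raw bits can be discarded and, under Assumption 1, no more. This holds for both batch and online learning.

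Three questions remain. The powers of $\varepsilon$ in (1) do not match. For constant $b$, we have not derived the lower bound in (1) from a worst-case assumption. Finally, our algorithms use raw training samples and time polynomial in the joint alphabet size. It would be useful to reach the same rates with quantized training data or a growing number of sensors.
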